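\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\F}{\mathbb{F}_{2^m}}
\newcommand{\n}{\mathcal{C}}

\title{Almost All Delsarte-Goethals Sieves of Order\\ at Least Three Are Tight Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Delsarte-Goethals sieve $DG(m,r)$ is a deterministic sensing matrix with $N=2^m$ rows, built from a primitive polynomial of degree $m$. Calderbank and Jafarpour gave a test for two rows to be non-orthogonal. From computations with $m\le 15$ they conjectured that, once $m+1$ special rows are removed, every sieve with $r\ge2$ is a tight frame. We replace the test by an exact formula for the inner product, and we prove the conjecture simultaneously for all $r\ge3$ for all but a fraction $N^{-1/4+o(1)}$ of the primitive polynomials. When $r=2$, deleting $m^2$ further rows gives a tight frame for almost every primitive polynomial, and deleting $O(N^{7/8})$ rows does so for every one. If the field may be described by an arbitrary basis, then the conjecture holds for all $r\ge2$ for almost every basis, but for each $m$ there is a basis for which it fails. The conjecture remains open as a statement about every primitive polynomial.
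\end{abstract}

\section{Introduction}
\label{sec:intro}

In compressed sensing a sparse vector $\alpha$ of length $\n$ is recovered from the measurements $\Phi\alpha$, where the matrix $\Phi$ has $N\ll\n$ rows. Random matrices allow every $k$-sparse vector to be recovered for $k$ nearly linear in $N$. Explicit restricted isometries are harder to find, and a recent construction reaches $k=N^{2/3-o(1)}$ \cite{KM}.

If only most sparse vectors need to be recovered, two quantities suffice. Tropp \cite{Tropp} and Cand\`es and Plan \cite{CP} give guarantees that depend only on the coherence between columns and on the spectral norm. The spectral norm is smallest when the matrix is a tight frame, and in that case white noise in the signal remains white after measurement.

Calderbank and Jafarpour \cite{CJ} studied two families of matrices obtained from the quaternary Delsarte-Goethals (DG) codes \cite{DG,HKCSS}. A DG frame is a union of orthonormal bases, so it is tight. A DG sieve keeps one column from each basis, which removes an aliasing problem in chirp detection (see also \cite{CHJ}). The sieve inherits low coherence, but its rows need not be orthogonal. The main theorem of \cite{CJ} characterizes non-orthogonal pairs of rows by $r$ field equations together with the non-vanishing of an exponential sum. It does not give the size of the inner products, and tightness was established there by computation for $m\le15$. Those computations led to the conjecture that every sieve with $r\ge2$ is tight. We know of no later progress on it. The binary code-based frames of Bajwa, Calderbank and Mixon \cite{BCM} are tight, but the proof uses the linear terms that a sieve discards.

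In this paper we prove tightness theorems for unbounded $m$. Section~\S\ref{sec:bg} fixes notation. Section~\S\ref{sec:gram} evaluates the inner product of any two rows. After normalization its modulus is $0$ or $2^{-d/2}$, where $d$ is the Hamming distance between the row labels.

Section~\S\ref{sec:poly} contains the main result, Theorem~\ref{thm:main}. For $r\ge3$ the conjecture fails for at most $O_r(m^2N^{3/(r+1)})$ of the $N^{1-o(1)}$ primitive polynomials. The proof treats the generator of the field as a variable. We construct an algebraic set of low degree in three-space in which every bad generator accounts for a separate irreducible component, and then we count components. The idea that a condition of codimension two holds modulo few large primes goes back to the sieve of Ekedahl \cite{Ek} and Poonen \cite{Po}, although we do not use their results.

Section~\S\ref{sec:bases} treats arbitrary bases of the field. It shows that tightness depends on the basis, and it bounds the number of row deletions in the worst case. Table~\ref{tab} collects the results.

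\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\caption{Row deletions, beyond the $m+1$ special rows, that suffice to obtain a tight frame}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Description of the field & $r=2$ & $r\ge3$ & Theorem\\
\hline\hline
Almost every primitive polynomial & $m^2$ & $0$ & \ref{thm:main}, \ref{thm:two}\\
\hline
Almost every basis & $0$ & $0$ & \ref{thm:random}\\
\hline
Every basis & $\sqrt2\,N^{7/8}$ & $O_r\big(N^{1/\lfloor (r+1)/2\rfloor}\big)$ & \ref{thm:every}\\
\hline
\end{tabular}
\end{table}

\section{Background and Notation}
\label{sec:bg}

\subsection{Notation}
Throughout, $m\ge5$ is odd, $1\le r<\frac{m-1}{2}$, $N=2^m$ and $\n=N^{r+1}$. Binary $m$-tuples are row vectors, and $\wt(x)$ is the Hamming weight of $x$. We fix a basis $\xi_0,\dots,\xi_{m-1}$ of $\F$ over $\mathbb F_2$ and write $\bar x=\sum_jx_j\xi_j$. The trace from $\F$ to $\mathbb F_2$ is denoted by $\Tr$.

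An irreducible binary polynomial $g$ of degree $m$ with root $\xi$ determines the \emph{polynomial basis} $\xi_j=\xi^j$. The construction in \cite{CJ} uses such a basis with $g$ primitive. Euler's function satisfies $\phi(n)=\Omega(n/\log\log n)$, so the number of primitive polynomials is
\begin{equation}\label{eq:prim}
\phi(N-1)/m=\Omega\big(N/(m\log m)\big).
\end{equation}
``Almost every'' means all but a fraction that tends to zero as $m\to\infty$.

\subsection{Delsarte-Goethals Sets}
Each $a=(a_0,\dots,a_r)\in\F^{r+1}$ determines a symmetric bilinear form
$$\beta_a(u,v)=\Tr\Big[a_0uv+\sum_{t=1}^r a_t\big(uv^{2^t}+u^{2^t}v\big)\Big]$$
and a binary matrix $P(a)$ with entries $\beta_a(\xi_j,\xi_k)$. These matrices form the set $DG(m,r)$. It is known \cite{DG,CJ} that
\begin{equation}\label{eq:rankDG}
\rank P(a)\ge m-2r\qquad\text{for } a\ne0 .
\end{equation}

A binary matrix is \emph{alternating} if it is symmetric with zero diagonal. We use two consequences of Dickson's theorem \cite[Ch.~15]{MS}. First, alternating matrices have even rank, and two of the same size and rank are congruent. Second, if $Q$ is a Boolean function of degree at most two whose associated bilinear form has rank $\rho$, then the average of $(-1)^Q$ has modulus at most $2^{-\rho/2}$.

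\subsection{Sieves and Tight Frames}
The $DG(m,r)$ \emph{sieve} is the $N\times\n$ matrix $\Phi$ with entries
$$\varphi_a(x)=N^{-1/2}\,\imath^{\,xP(a)x^\top},$$
where the exponent is computed modulo $4$ from entries in $\{0,1\}$. Its coherence $\mu$, the largest modulus of an inner product of distinct columns, is at most $2^r/\sqrt N$ \cite{CJ}. We study the normalized Gram matrix of the rows,
$$G=\frac N\n\,\Phi\Phi^\dag,\qquad G(x,y)=\frac1\n\sum_a \imath^{\,xP(a)x^\top-yP(a)y^\top}.$$

Whenever rows are deleted we rescale the columns to unit norm. If $N'$ rows remain, the resulting matrix $\Phi'$ is a \emph{tight frame} when $\Phi'\Phi'^\dag=(\n/N')I$. This happens exactly when $G$ restricts to the identity on the remaining rows.

We call the $m+1$ rows with $\wt(x)\le1$ \emph{special}. They are excluded in \cite{CJ}, and we call what remains the \emph{reduced sieve}. The conjecture of \cite{CJ} is that the reduced sieve is a tight frame for $r\ge2$.

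\section{Inner Products Between Rows}
\label{sec:gram}

\subsection{An Exact Formula}
Define
\begin{equation}\label{eq:F}
F_0(x)=\sum_{j<k}x_jx_k\xi_j\xi_k,\qquad
F_t(x)=\sum_{j\ne k}x_jx_k\xi_j\xi_k^{2^t}=\bar x^{2^t+1}+\sum_jx_j\xi_j^{2^t+1}\quad(t\ge1).
\end{equation}
The squares $\xi_j^2$ also form a basis, so $F_0(x)=\sum_j\ell_j(x)\xi_j^2$ for unique bits $\ell_j(x)$. In the next theorem (C1) is the first condition of \cite{CJ}, and (C2) replaces their exponential sum.

\begin{theorem}\label{thm:gram}
The inner product $G(x,y)$ is nonzero if and only if both of the following hold:
\begin{itemize}
\item[] (C1) $F_t(x)=F_t(y)$ for $1\le t\le r$;
\item[] (C2) $\ell_j(x)=\ell_j(y)$ for every $j$ with $x_j=y_j$.
\end{itemize}
In that case
\begin{equation}\label{eq:gram}
G(x,y)=\prod_{j=0}^{m-1}\frac{1+\imath^{\,x_j-y_j}(-1)^{\ell_j(x)+\ell_j(y)}}{2},
\qquad |G(x,y)|=2^{-\wt(x+y)/2}.
\end{equation}
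\end{theorem}
\begin{IEEEproof}
The diagonal entries of $P(a)$ are $c_j=\Tr(a_0\xi_j^2)$. The map $a_0\mapsto(c_0,\dots,c_{m-1})$ is a bijection, and $\Tr(a_0F_0(x))=\sum_j\ell_j(x)c_j$ modulo $2$. Separating the diagonal from the other entries gives
$$xP(a)x^\top\equiv\sum_j\big(x_j+2\ell_j(x)\big)c_j+2\sum_{t=1}^r\Tr\big(a_tF_t(x)\big)\pmod4 .$$
In $G(x,y)$, averaging over $a_1,\dots,a_r$ produces the indicator of (C1). Averaging over the independent bits $c_j$ produces the product in \eqref{eq:gram}. A factor with $x_j\ne y_j$ equals $(1\pm\imath)/2$. A factor with $x_j=y_j$ equals $1$ if $\ell_j(x)=\ell_j(y)$ and $0$ otherwise.
\end{IEEEproof}

In particular no two rows are proportional. The rows called duplicates in \cite{CJ} agree on the columns with $a_0=0$, but not on all columns.

A \emph{collision} is an unordered pair $\{x,y\}$ of distinct rows, not both special, that satisfies (C1). A collision is \emph{exceptional} if it also satisfies (C2). If there is no exceptional collision then the reduced sieve is tight. Increasing $r$ only adds equations to (C1), so an upper bound on the number of collisions, or of exceptional collisions, holds for all larger $r$ as well.

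\subsection{The Rank of a Collision}
For an alternating $m\times m$ matrix $T$ put $W_t(T)=\sum_{j,k}T_{jk}\xi_j\xi_k^{2^t}$. Let $\mathcal A_r$ be the binary vector space of alternating matrices with $W_1=\dots=W_r=0$. The next lemma is a form of the rank bound of Delsarte and Goethals \cite{DG}; see also \cite{Sch}. We give a short proof modeled on the BCH bound.

\begin{lemma}\label{lem:rank}
Every nonzero $T\in\mathcal A_r$ has rank at least $2r+2$.
\end{lemma}
\begin{IEEEproof}
For integers $p,q\ge0$ let $w_{pq}=\sum_{j,k}T_{jk}\xi_j^{2^p}\xi_k^{2^q}$. Then $w_{pp}=0$, and $w_{pq}=w_{qp}=W_{q-p}(T)^{2^p}$ for $p<q$. The Moore matrix $(\xi_j^{2^p})_{0\le p,j<m}$ of a basis is invertible, so some $W_s(T)$ is nonzero. Take the least such $s$, which is at least $r+1$.

Consider the matrix $(w_{p,s+q})_{0\le p,q<2s}$. Its diagonal entries are nonzero. If $q<p$ then $|s+q-p|<s$, so the entries below the diagonal vanish. The matrix therefore has rank $2s$. It has the form $ATB$ for matrices $A,B$ over $\F$, so $\rank T\ge2s$.
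\end{IEEEproof}

To a pair of rows we attach the alternating matrix
$$T(x,y)=x^\top x+y^\top y+\operatorname{diag}(x+y).$$
Since $W_t(T(x,y))=F_t(x)+F_t(y)$, condition (C1) says that $T(x,y)\in\mathcal A_r$.

\begin{lemma}\label{lem:coll}
If $\{x,y\}$ is a collision then $\rank T(x,y)\ge2r+2$ and $\wt(x+y)\ge2r+1$. Distinct collisions have distinct differences $x+y$.
\end{lemma}
\begin{IEEEproof}
The off-diagonal part of $x^\top x$ is zero if $x$ is special and determines $x$ otherwise. Hence $T(x,y)\ne0$, and Lemma~\ref{lem:rank} applies. Put $e=x+y$. Every row of $T(x,y)$ lies in the span of $x$ and the coordinate vectors in the support of $e$, so $\rank T(x,y)\le\wt(e)+1$.

Finally, $F_1(x)=F_1(x+e)$ reads $\bar e\,\bar x^2+\bar e^2\bar x=F_1(e)$. For fixed $e\neq0$ this has at most two solutions $\bar x$, and they differ by $\bar e$.
\end{IEEEproof}

\subsection{The Spectral Norm}
\begin{prop}\label{prop:norm}
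The sieve with all $N$ rows satisfies
\begin{equation}\label{eq:norm}
\|\Phi\|^2\ge\frac\n N\cdot\frac{m+3+\sqrt{(m+3)^2-8}}{4},
\end{equation}
with equality if there is no exceptional collision.
\end{prop}
\begin{IEEEproof}
All the functions $F_t$ and $\ell_j$ vanish on special rows. By \eqref{eq:gram}, $G(x,0)=(1+\imath)/2$ and $G(x,y)=1/2$ for distinct $x,y$ of weight one. The special block of $G$ thus has eigenvalue $1/2$ on the vectors that vanish at row $0$ and sum to zero. On the two-dimensional orthogonal complement it has trace $(m+3)/2$ and determinant $1/2$. Its largest eigenvalue is therefore the second factor in \eqref{eq:norm}. If there is no exceptional collision then $G$ is the direct sum of this block and an identity matrix.
\end{IEEEproof}

\begin{remark}
For $r=1$ and $m=5,7,9$ the bound on $\|\Phi\|$ is $11.1295$, $25.0386$ and $55.0338$. These are the values computed for the same parameters in \cite[Table~I]{CJ}.
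\end{remark}

\section{Sieves Built from Primitive Polynomials}
\label{sec:poly}

In this section $\xi_j=\xi^j$, and we identify a binary vector $e$ with the polynomial $\sum_je_jX^j$. Put $d_0=1$ and $d_t=2^t+1$ for $t\ge1$. Let $\{x,y\}$ be a collision with difference $e$. Then \eqref{eq:F} and repeated squaring give
\begin{equation}\label{eq:power}
e(\xi^n)=\bar x^n+\bar y^n\qquad\text{for all } n=d_t2^i,\quad 0\le t\le r,\quad i\ge0 .
\end{equation}

\subsection{Eliminating the Two Rows}
Let
$$\Delta(p_1,p_3,p_5)=p_1^6+p_1^3p_3+p_1p_5+p_3^2 ,$$
a polynomial familiar from the decoding of BCH codes. Suppose that $p_n=\sum_iz_i^n$ are the power sums of a finite list in a commutative ring of characteristic two. Inclusion-exclusion gives
\begin{equation}\label{eq:Delta}
\sum_{i,j,k\text{ distinct}}z_iz_j^2z_k^3=p_1p_2p_3-p_3^2-p_2p_4-p_1p_5+2p_6=\Delta(p_1,p_3,p_5).
\end{equation}
In particular $\Delta$ vanishes on the power sums of two elements. For a binary polynomial $e$ of degree less than $m$ put $\Delta_e(X)=\Delta\big(e(X),e(X^3),e(X^5)\big)$.

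\begin{lemma}\label{lem:Delta}
If $\wt(e)\ge3$ then $\Delta_e$ is a nonzero polynomial of degree less than $6m$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:Delta}, $\Delta_e=\sum X^{i+2j+3k}$, summed over distinct $i,j,k$ in the support of $e$. The largest exponent occurs exactly once, when $i<j<k$ are the three largest elements of the support.
\end{IEEEproof}

\subsection{Eliminating the Difference}
We next remove $e$ from \eqref{eq:power} by interpolation. Write $m=k_0+\dots+k_r$ with $1\le k_t\le\lceil m/(r+1)\rceil$, and put
$$B=\{d_t2^i:\ 0\le t\le r,\ 0\le i<k_t\},\qquad n_t=d_t2^{k_t}.$$
The $d_t$ are distinct odd numbers. Hence $B$ has $m$ elements and contains no $n_t$. Moreover $2n\in B\cup\{n_0,\dots,n_r\}$ for every $n\in B$.

For $0\le t\le r$ let $f_t\in\mathbb F_2[X,U,V]$ be the determinant of the square matrix with the $m+1$ rows
\begin{equation}\label{eq:rows}
\big(1,\ X^n,\ X^{2n},\ \dots,\ X^{(m-1)n},\ U^n+V^n\big),\qquad n\in B\cup\{n_t\}.
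\end{equation}
The entries of row $n$ have degree at most $mn$. We have $\sum_{n\in B}n<\sum_sn_s$, and each $n_s$ is at most $2(2^r+1)N^{1/(r+1)}$. Therefore
\begin{equation}\label{eq:D}
\deg f_t\le D:=2(r+2)(2^r+1)\,m\,N^{1/(r+1)}.
\end{equation}

The next lemma shows that these equations force the interpolating polynomial to have binary coefficients.

\begin{lemma}\label{lem:generic}
Let $r\ge2$, let $L$ be a field of characteristic two, and let $\theta\in L$ be transcendental over $\mathbb F_2$. Suppose that $u,v\in L$ satisfy $f_t(\theta,u,v)=0$ for $0\le t\le r$. Then $u+v=h(\theta)$ for a binary polynomial $h$ of degree less than $m$ and weight at most two.
\end{lemma}
\begin{IEEEproof}
The powers of $\theta$ are distinct. So there is a unique polynomial $h$ over $L$, of degree less than $m$, with
\begin{equation}\label{eq:interp}
h(\theta^n)=u^n+v^n
\end{equation}
for all $n\in B$. At the point $(\theta,u,v)$ the first $m$ columns of the matrix \eqref{eq:rows} are independent. Since $f_t$ vanishes, the last column is a combination of them. The rows indexed by $B$ show that the coefficients of this combination are those of $h$. Thus \eqref{eq:interp} also holds for $n=n_0,\dots,n_r$.

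Let $h^*$ be obtained from $h$ by squaring each coefficient. For $n\in B$ we may apply \eqref{eq:interp} to both $n$ and $2n$, which gives
$$h^*(\theta^{2n})=h(\theta^n)^2=u^{2n}+v^{2n}=h(\theta^{2n}).$$
The polynomials $h^*$ and $h$ agree at $m$ distinct points, so they are equal. Hence $h$ is binary.

The set $B$ contains $1$, $3$ and $5$, so \eqref{eq:interp} and \eqref{eq:Delta} give $\Delta_h(\theta)=0$. As $\theta$ is transcendental, $\Delta_h=0$. Lemma~\ref{lem:Delta} now shows that $\wt(h)\le2$.
\end{IEEEproof}

\subsection{Counting the Bad Polynomials}
We use the following form of the B\'ezout inequality \cite{He,HS}. Over an algebraically closed field, the common zero set of any number of polynomials of degree at most $D$ in three variables, where $D\ge1$, has at most $D^3$ irreducible components.

\begin{theorem}\label{thm:main}
Let $r\ge3$. The number of irreducible binary polynomials of degree $m$ for which the $DG(m,r)$ sieve has a collision is at most
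$$8(r+2)^3(2^r+1)^3\,m^2\,N^{3/(r+1)}.$$
Consequently, for all but a fraction $O(N^{-1/4}m^3\log m)$ of the primitive polynomials, every reduced $DG(m,r)$ sieve with $r\ge3$ is a tight frame, and equality holds in \eqref{eq:norm}.
\end{theorem}
\begin{IEEEproof}
Let $Y\subset\overline{\mathbb F}_2^{\,3}$ be the common zero set of $f_0,\dots,f_r$. Suppose that the sieve built from $g$ has a collision $\{x,y\}$ with difference $e$, and let $\xi$ be any root of $g$. The equations (C1) have binary coefficients as polynomials in $\xi$, so they hold for each root. By \eqref{eq:power}, the last column of \eqref{eq:rows} is a combination of the others at the point $(\xi,x(\xi),y(\xi))$. This point therefore lies in $Y$. Let $Z$ be an irreducible component of $Y$ that contains it.

Suppose that the coordinate $X$ is not constant on $Z$. Then $X$ is transcendental over $\mathbb F_2$ in the function field of $Z$. Applying Lemma~\ref{lem:generic} in that field shows that $U+V=h(X)$ everywhere on $Z$, where $h$ is binary, $\deg h<m$ and $\wt(h)\le2$. At our point this says $e(\xi)=h(\xi)$. Since $\xi$ has degree $m$, we get $e=h$. This contradicts the bound $\wt(e)\ge2r+1$ of Lemma~\ref{lem:coll}.

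Hence $Z$ lies in the plane $X=\xi$, and different values of $\xi$ give different components. Each polynomial $g$ has $m$ roots, so there are at most $D^3/m$ polynomials with a collision. By \eqref{eq:D} this is the stated bound.

For the last assertion take $r=3$ and divide by \eqref{eq:prim}. If there is no collision for $r=3$ then there is none for any larger $r$, and Theorem~\ref{thm:gram} and Proposition~\ref{prop:norm} apply.
\end{IEEEproof}

When $r=2$ the exponent $3/(r+1)$ equals one and this count gives nothing. A simpler count shows that collisions are typically few and that their inner products are small.

\begin{theorem}\label{thm:two}
Let $r=2$. For all but a fraction $O((\log m)/m)$ of the primitive polynomials, both of the following hold.
\begin{enumerate}
\item Deleting at most $m^2$ rows from the reduced sieve leaves a tight frame.
\item The restriction $G'$ of $G$ to the reduced sieve satisfies $\|G'-I\|\le N^{-1/5}$.
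\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $K_g$ be the set of differences of collisions for the polynomial $g$. By Lemma~\ref{lem:coll}, $|K_g|$ is the number of collisions, and each $e\in K_g$ has weight at least $5$. By \eqref{eq:power} and \eqref{eq:Delta}, $g$ divides $\Delta_e$. Lemma~\ref{lem:Delta} then shows that a given $e$ lies in at most five sets $K_g$. Therefore
$$\sum_g|K_g|\le5N,\qquad \sum_g\sum_{e\in K_g}2^{-\wt(e)/2}\le5\big(1+2^{-1/2}\big)^m\le5N^{0.78}.$$
Deleting one row from each collision leaves a tight frame. Theorem~\ref{thm:gram} and the triangle inequality give $\|G'-I\|\le\sum_{e\in K_g}2^{-\wt(e)/2}$. Both claims now follow from \eqref{eq:prim} and Markov's inequality.
\end{IEEEproof}

\section{Sieves Built from Arbitrary Bases}
\label{sec:bases}

\subsection{Tightness Depends on the Basis}
Averaging over all bases lets us exploit (C2), and this gives exact tightness for $r=2$ as well.

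\begin{theorem}\label{thm:random}
Choose the basis of $\F$ uniformly at random. With probability $1-O((3/4)^m)$, every reduced $DG(m,r)$ sieve with $r\ge2$ is a tight frame. For $r=1$ the expected number of exceptional collisions is $O((3/2)^m)$.
\end{theorem}
\begin{IEEEproof}
An exceptional collision gives binary vectors $x,y,v$ such that $\rank T(x,y)\ge2r+2$, the support of $v$ lies in that of $x+y$, and
\begin{equation}\label{eq:system}
F_0(x)+F_0(y)+\sum_jv_j\xi_j^2=0,\qquad F_t(x)+F_t(y)=0\quad(1\le t\le r).
\end{equation}
The support condition leaves six choices in each coordinate, so there are at most $6^m$ triples. Fix a triple that meets the rank and support conditions, and put $T=T(x,y)$.

Let $\xi_0,\dots,\xi_{m-1}$ be independent and uniform in $\F$. By orthogonality of characters, \eqref{eq:system} holds with probability $N^{-r-1}\sum_a\mathbb E(-1)^{Q_a}$, where
$$Q_a=\sum_{j<k}T_{jk}\,\beta_a(\xi_j,\xi_k)+\Tr\Big(a_0\sum_jv_j\xi_j^2\Big).$$
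This is a quadratic function of $m^2$ bits with associated bilinear form $T\otimes\beta_a$. For $a\ne0$ its rank is at least $(2r+2)(m-2r)$ by \eqref{eq:rankDG}, so $|\mathbb E(-1)^{Q_a}|\le4^{r(r+1)}N^{-r-1}$. The probability of \eqref{eq:system} is thus at most $(1+4^{r(r+1)})N^{-r-1}$.

The $\xi_j$ form a basis with probability $\prod_{i=1}^m(1-2^{-i})>1/4$. Conditioned on this event, the expected number of exceptional collisions is $O_r(6^mN^{-r-1})$. Take $r=1$ and $r=2$. The case $r=2$ covers all larger $r$.
\end{IEEEproof}

\begin{remark}
For $r=1$ and $m=11,13,15$, the numbers of deletions reported in \cite[Table~II]{CJ} are $83$, $203$ and $381$. The corresponding values of $(3/2)^m$ are about $86$, $195$ and $438$.
\end{remark}

\begin{theorem}\label{thm:bad}
For every odd $m\ge5$ there is a basis of $\F$ for which no reduced $DG(m,r)$ sieve with $1\le r<\frac{m-1}2$ is a tight frame.
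\end{theorem}
\begin{IEEEproof}
It is enough to treat $r=(m-3)/2$. Start with any basis, written as a column vector $\eta$. The space $\mathcal A_r$ for this basis has dimension at least $\binom m2-rm=m$. Let $T_0$ be a nonzero element. By Lemma~\ref{lem:rank} its rank is $m-1$.

Let $x=(1,1,0,\dots,0)$ and let $y$ be its complement. Then $T(x,y)$ has two diagonal blocks, of sizes $2$ and $m-2$, each with all off-diagonal entries equal to one. Its rank is $2+(m-3)=m-1$. Hence $T_0=A^\top T(x,y)A$ for an invertible binary matrix $A$.

The value of $W_t(T(x,y))$ in the basis $A\eta$ equals the value of $W_t(T_0)$ in the basis $\eta$. So (C1) holds in the basis $A\eta$. Condition (C2) is empty because $x$ and $y$ differ in every position. Neither row is special, and Theorem~\ref{thm:gram} gives $|G(x,y)|=N^{-1/2}$.
\end{IEEEproof}

The basis constructed here need not be a polynomial basis. Thus Theorem~\ref{thm:bad} does not refute the conjecture of \cite{CJ}, but it shows that any proof must use the form of the basis.

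\subsection{A Bound for Every Basis}
\begin{theorem}\label{thm:every}
Fix any basis. If $r\ge2$, then deleting at most $\sqrt2\,N^{7/8}$ rows from the reduced sieve leaves a tight frame. If $r\ge3$ and $h=\lfloor(r+1)/2\rfloor$, then $3\cdot4^hN^{1/h}$ deletions suffice.
\end{theorem}
\begin{IEEEproof}
The first claim is proved in the Appendix. For the second, take a maximal family of pairwise disjoint collisions, say $n$ of them. Deleting their $2n$ rows removes every collision. We may assume $n\ge2^{2h-1}$.

Count the ordered $h$-tuples $(\{x_i,y_i\})_{i\le h}$ from this family whose $2h$ vectors are linearly independent. Suppose that the pairs chosen so far span $E$, so that $|E|\le4^{h-1}$. A pair $\{x,y\}$ is ruled out only if $x$, $y$ or $x+y$ lies in $E$. By disjointness and Lemma~\ref{lem:coll}, this happens for at most $2|E|$ pairs. There are therefore at least $(n-2^{2h-1})^h$ tuples.

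To each tuple attach $S=\sum_i(x_i^\top x_i+y_i^\top y_i)$. Its row space is the span of the $2h$ vectors, and its diagonal is their sum. Suppose that two tuples give matrices $S,S'$ with the same diagonal. Then $S+S'$ is a sum of matrices $T(x,y)$ of collisions, so it lies in $\mathcal A_r$. Its rows lie in the span of $4h$ vectors with sum zero, so its rank is at most $4h-1<2r+2$. Lemma~\ref{lem:rank} gives $S=S'$.

The diagonal of $S$ thus determines the span, which contains at most $4^h$ pairs of the family. There are $N$ possible diagonals, so $(n-2^{2h-1})^h\le4^{h^2}N$. It follows that $2n\le3\cdot4^hN^{1/h}$.
\end{IEEEproof}

\begin{remark}
After $s$ deletions in total, the coherence is at most $(2^r\sqrt N+s)/(N-s)$. Fix $r\ge2$. For every primitive polynomial, Theorem~\ref{thm:every} then provides a tight frame $\Phi'$ with $(1-o(1))N$ rows and $\mu=O(N^{-1/8})$. The recovery guarantees of \cite{Tropp,CP}, as used in \cite{CJ}, require $\mu\le c/\log\n$ and $k\le c\,\n/(\|\Phi'\|^2\log\n)$. For large $m$ both conditions hold up to $k=(c-o(1))N/\log\n$.
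\end{remark}

\section{Conclusion}
We have determined the Gram matrix of the rows of a Delsarte-Goethals sieve. We have proved the tight frame conjecture of Calderbank and Jafarpour for almost every primitive polynomial when $r\ge3$, and for almost every basis when $r\ge2$. Some bases violate it, but for every basis a vanishing fraction of the rows is responsible. Two questions are left open. We do not know whether the exceptional set in Theorem~\ref{thm:main} contains any primitive polynomial. For $r=2$ we do not know whether the $m^2$ deletions of Theorem~\ref{thm:two} can be avoided, even for almost every primitive polynomial.

\begin{thebibliography}{99}
\bibitem{KM} C. K\"ummerle and D. G. Mixon, ``Explicit restricted isometries with $k=m^{2/3-o(1)}$,'' arXiv:2611.14475, 2026.
\bibitem{Tropp} J. A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~25, pp.~1--24, 2008.
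\bibitem{CP} E. J. Cand\`es and Y. Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol.~37, pp.~2145--2177, 2009.
\bibitem{CJ} R. Calderbank and S. Jafarpour, ``Reed Muller sensing matrices and the LASSO,'' arXiv:1004.4949, 2010.
\bibitem{DG} P. Delsarte and J.-M. Goethals, ``Alternating bilinear forms over $GF(q)$,'' \emph{J. Combin. Theory Ser. A}, vol.~19, pp.~26--50, 1975.
\bibitem{HKCSS} A. R. Hammons, P. V. Kumar, A. R. Calderbank, N. J. A. Sloane and P. Sol\'e, ``The $\mathbb Z_4$-linearity of Kerdock, Preparata, Goethals, and related codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~40, pp.~301--319, 1994.
\bibitem{CHJ} R. Calderbank, S. Howard and S. Jafarpour, ``Sparse reconstruction via the Reed-Muller sieve,'' arXiv:1004.2926, 2010.
\bibitem{BCM} W. U. Bajwa, R. Calderbank and D. G. Mixon, ``Two are better than one: Fundamental parameters of frame coherence,'' arXiv:1103.0435, 2011.
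\bibitem{Ek} T. Ekedahl, ``An infinite version of the Chinese remainder theorem,'' \emph{Comment. Math. Univ. St. Pauli}, vol.~40, pp.~53--59, 1991.
\bibitem{Po} B. Poonen, ``Squarefree values of multivariable polynomials,'' \emph{Duke Math. J.}, vol.~118, pp.~353--373, 2003.
\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{Sch} K.-U. Schmidt, ``Quadratic and symmetric bilinear forms over finite fields and their association schemes,'' arXiv:1803.04274, 2018.
\bibitem{He} J. Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.}, vol.~24, pp.~239--277, 1983.
\bibitem{HS} J. Heintz and C.-P. Schnorr, ``Testing polynomials which are easy to compute,'' in \emph{Proc. 12th ACM Symp. Theory of Computing}, 1980, pp.~262--272.
\end{thebibliography}

\appendices
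\section{The Number of Collisions When $r=2$}

One deletion per collision leaves a tight frame, so the following lemma proves the first claim of Theorem~\ref{thm:every}.

\begin{lemma}
For every basis, the $DG(m,2)$ sieve has at most $\sqrt2\,N^{7/8}$ collisions.
\end{lemma}
\begin{IEEEproof}
Let $K\subset\F\setminus\{0\}$ be the set of elements $\bar x+\bar y$, where $\{x,y\}$ is a collision. By Lemma~\ref{lem:coll} the number of collisions is $n=|K|$. Define $\mathbb F_2$-linear maps of $\F$ by $L_t(\xi_j)=\xi_j^{2^t+1}$. Condition (C1) says that $L_t(\bar x+\bar y)=\bar x^{2^t+1}+\bar y^{2^t+1}$ for $t=1,2$. By \eqref{eq:Delta}, every $z\in K$ satisfies
\begin{equation}\label{eq:cubic}
z^6+z^3L_1(z)+zL_2(z)+L_1(z)^2=0 .
\end{equation}

For $a,b\in\F$ let $K_{a,b}$ be the set of $z$ such that $z$, $z+a$, $z+b$ and $z+a+b$ all lie in $K$. Suppose that $ab(a+b)\ne0$, and add \eqref{eq:cubic} over these four points. The first, third and fourth terms have degree at most two over $\mathbb F_2$, so they contribute a constant independent of $z$. The second term is the product of the linear maps $z$, $z^2$ and $L_1(z)$. It contributes $ab(a+b)L_1(z)$ plus a polynomial in $z$ of degree at most two. Hence there is a polynomial $q$ of degree at most two, depending only on $a$ and $b$, with $L_1(z)=q(z)$ on $K_{a,b}$. Substituting in \eqref{eq:cubic} gives
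$$L_2(z)=R(z):=z^5+z^2q(z)+q(z)^2/z\qquad\text{for } z\in K_{a,b}.$$

If $c\ne0$ and both $z$ and $z+c$ lie in $K_{a,b}$, then $z$ is a root of
$$z(z+c)\big(R(z+c)+R(z)+L_2(c)\big).$$
This is a polynomial of degree six with leading coefficient $c$. So each nonzero $c$ is a difference of elements of $K_{a,b}$ in at most six ways. Thus $|K_{a,b}|(|K_{a,b}|-1)\le6N$, which gives $|K_{a,b}|\le3\sqrt N$.

The sum $\sum_{a,b}|K_{a,b}|$ counts the solutions of $z_1+z_2=z_3+z_4$ in $K$. By the Cauchy-Schwarz inequality it is at least $n^4/N$. Each of the cases $a=0$, $b=0$ and $a=b$ contributes $n^2$. Therefore
$$n^4/N\le3N^{5/2}+3n^2\le4N^{5/2},$$
and $n\le\sqrt2\,N^{7/8}$.
\end{IEEEproof}

\end{document}
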